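\documentclass[10pt,twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\CondP}[2]{\mathbb{P}\left[#1\,\middle\vert\,#2\right]}

\begin{document}
\title{Efficient Bayesian Social Learning on Trees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Bayesian agents in a network hold private signals about an unknown
  state, and in every round each tells her neighbors which state she
  finds most likely. Kanoria and Tamuz (2011) proved that on a tree of
  maximum degree $d$ an agent can compute her votes up to time $t$
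  with effort $2^{O(td)}$. They used the dynamic cavity method, which
  analyzes an auxiliary process and couples it to the real one.

  We give a short, self-contained proof that needs no auxiliary
  process. Each agent is assigned one table, the joint distribution of
  the state and of what she has seen. Her next table is her present
  table multiplied by one forecast for each neighbor's vote, and that
  forecast is read off the neighbor's own table.

  The bound holds for bit operations as well as arithmetic operations.
  The proof also covers random tie breaking, directed edges and graphs
  that are trees near the agent.
\end{abstract}

\section{Introduction}

Picture the households along a branching valley road, all wondering
whether the winter will be mild or harsh. Each has one clue of its
own. Every morning each announces its best guess to the households
next door, and every evening it thinks over what it has heard. The
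first evening is easy. Later ones are not: a neighbor's guess now
mixes news from far up the road with an echo of one's own earlier
guesses, and a rational listener has to tell the two apart.

This is the learning model of Gale and Kariv~\cite{GK}, a network
relative of the two-person dialogue of Geanakoplos and
Polemarchakis~\cite{GP}. On general graphs the listener's problem is
PSPACE-hard, as H\k{a}z{\l}a, Jadbabaie, Mossel and
Rahimian~\cite{HJMR} showed. Tractable variants are known in which
agents report more than a discrete guess, such as those of Mossel,
Olsman and Tamuz~\cite{MOT} and of Li and Tan~\cite{LT}.

For discrete guesses on a tree of maximum degree $d$, brute force
enumerates all the signals within distance $t$ of an agent, at a cost
doubly exponential in $t$. The main theorem of Kanoria and
Tamuz~\cite[Theorem 4.5]{KT} reduces this to $2^{O(td)}$. Their proof,
outlined in Section~\ref{sec:cavity}, rests on the dynamic cavity
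method of Kanoria and Montanari~\cite{KM}.

We prove the same theorem by a more direct argument. Suppose that
agent $i$ is told the state and asked to forecast the next vote of her
neighbor $j$. Of all that she has seen, only the votes that she and
$j$ have exchanged are relevant. But $j$ has seen those votes too. The
forecast can therefore be read off the distribution of $j$'s
information, with no further reference to the subtree behind $j$. So
the distributions of the agents' information at time $t$ determine
those at time $t+1$ by a local rule, and they are exactly what the
agents need in order to vote.

The ingredients have precedents. Our one lemma is the rectangle
property of two-party communication protocols~\cite{Yao,KN}, applied
to an edge of the tree. The closest relative of our recursion is the
local-field equation of Lacker, Ramanan and Wu~\cite[Theorem 2.3 and
Remark 2.5]{LRW}, which also conditions on the trajectories at the two
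ends of an edge. They derive it from a second-order Markov random
field theorem, for symmetric dynamics on regular and Galton--Watson
trees, and close it by using the symmetry of the tree to resample the
neighbors' neighbors. Updating one probability table by a ratio of
marginals of an adjacent one is familiar from junction tree
propagation~\cite{JLO}. Our contribution is the observation that
Bayesian agents' own tables form a closed system of this kind on every
tree, and the resulting proof. No result from these works is assumed
below.

\section{Model}
\label{sec:model}

The model is that of~\cite{KT}.
\begin{itemize}
\item The state $s$ is drawn from a prior $\P{s}$ on a finite set
  $\cS$.
\item The agents are the vertices of an undirected graph $G$, finite
  or infinite, with degrees at most $d$. The set of neighbors of $i$
  is $\partial i$.
\item Agent $i$ holds a private signal $x_i$ in a finite set $\cX$.
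  Given $s$, the signals are independent. Their laws $\CondP{x_i}{s}$
  may depend on $i$.
\item At each time $t=0,1,2,\ldots$ agent $i$ casts a vote
  $\sigma_i(t)\in\cS$. Her trajectory is
  $\sigma_i^t=(\sigma_i(0),\ldots,\sigma_i(t))$, with $\sigma_i^{-1}$
  empty.
\item Her information at time $t$ is
  \[
    \cF_i^t=\bigl(x_i,\,(\sigma_j^{t-1})_{j\in\partial i}\bigr),
  \]
  and $\sigma_i(t)$ is a state maximizing $\CondP{s}{\cF_i^t}$, chosen
  by a deterministic tie breaking rule. Thus $\sigma_i^t$ is a fixed
  function of $\cF_i^t$.
\item The graph, the distributions and the rules are common knowledge.
\item Effort counts arithmetic operations, comparisons, lookups and
  uses of the tie breaking rule. Implied constants depend only on
  $|\cS|$ and $|\cX|$. Bit operations are treated in
  Section~\ref{sec:bits}.
\end{itemize}
Inside $\P{\cdot}$, a random variable stands for the event that it
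takes a given value.

\section{The Dynamic Cavity Algorithm}
\label{sec:cavity}

This section is for comparison only. Kanoria and Tamuz introduce a
second process, in which one agent is secretly replaced by a `zombie'
who casts prescribed votes. Their argument then has four parts. The
branches at the zombie are independent (their Claim 4.1). A coupling
transfers probabilities to the real process (Theorem 4.2). The
probabilities in the zombie process obey a recursion, obtained by
expanding over all signal vectors of a subtree and regrouping the sum
by branches (Theorem 4.3). Finally, the calculation is scheduled
according to distance from the agent (Theorem 4.5). One can also reach
the cavity recursion by building a graphical model on pairs of
trajectories and applying belief propagation; see~\cite{LMZ}.

We use only probabilities of real events, so there is nothing to
couple. The third part, which is the longest, is replaced by taking a
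marginal of a table. Theorem numbers from here on refer to the present
paper.

\section{The Forecasting Algorithm on Trees}

Let $G$ be a tree. The \emph{history} of an edge $ij$ at time $t$ is
\[
  H_{ij}^t=(\sigma_i^{t-1},\sigma_j^{t-1}).
\]
Both ends know it: it is a function of $\cF_i^t$, and also a function
of $\cF_j^t$.

\subsection{The Forecast Recursion}

Deleting the edge $ij$ splits the tree into $i$'s side and $j$'s side.
Let $U$ and $W$ be the vectors of private signals on these two sides.

\begin{lemma}
  \label{lem:sides}
  Condition on a value of $(s,H_{ij}^t)$ of positive probability.
  Then
  \begin{enumerate}
  \item[(a)] the votes at times $0,\ldots,t$ on $i$'s side are
    functions of $U$, and those on $j$'s side are functions of $W$;
  \item[(b)] $U$ and $W$ are independent.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Each such vote is determined by the voter's signal, earlier
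  votes on her own side, and earlier votes sent across $ij$. The last
  are fixed by $H_{ij}^t$, so the claim follows by induction on the
  time of the vote.

  (b) For $t=0$ this is an assumption of the model. Passing from
  $H_{ij}^t$ to $H_{ij}^{t+1}$ means conditioning further on
  $\sigma_i(t)$ and $\sigma_j(t)$. By (a) this is an event of the form
  $\{U\in A,\ W\in B\}$, and a product measure conditioned on a
  product set is a product measure.
\end{proof}

The information $\cF_i^{t+1}$ consists of $\cF_i^t$ and the new votes
$\sigma_j(t)$, $j\in\partial i$. Each new vote contributes one factor
to its probability.

\begin{theorem}
  \label{thm:recursion}
  Whenever $\P{s,\cF_i^t}>0$,
  \begin{equation}
    \label{eq:recursion}
    \P{s,\cF_i^{t+1}}
    =\P{s,\cF_i^t}\prod_{j\in\partial i}
    \CondP{\sigma_j(t)}{s,H_{ij}^t}.
  \end{equation}
\end{theorem}

\begin{proof}
  Reveal the new votes one at a time. Let $E$ be the event that $s$,
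  $\cF_i^t$ and the votes revealed so far take their given values, and
  let $j$ be the next neighbor. The event $E$ fixes $(s,H_{ij}^t)$.
  Beyond that it concerns only $x_i$ and votes up to time $t$ of the
  other neighbors of $i$, all of whom are on $i$'s side. So, given
  $(s,H_{ij}^t)$, Lemma~\ref{lem:sides}(a) says that $E$ depends only
  on $U$, and $\sigma_j(t)$ only on $W$. By Lemma~\ref{lem:sides}(b),
  \[
    \P{E,\,\sigma_j(t)}=\P{E}\,\CondP{\sigma_j(t)}{s,H_{ij}^t}.
  \]
  Apply this to each neighbor in turn.
\end{proof}

\subsection{The Agents' Calculations}

The \emph{table} $T_i^t$ has one row for each value of $(s,\cF_i^t)$
of positive probability. The row records that value, its probability,
and the resulting trajectory $\sigma_i^t$. We obtain $T_i^{t+1}$ from
$T_i^t$ and the tables $T_j^t$, $j\in\partial i$, in three steps.
\begin{enumerate}
\item \emph{Forecast.} Every row of $T_j^t$ displays $s$, $H_{ij}^t$
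  and $\sigma_j(t)$. Hence $\CondP{\sigma_j(t)}{s,H_{ij}^t}$ is a
  ratio of two sums of probabilities listed in $T_j^t$.
\item \emph{Extend.} Extend each row of $T_i^t$ by every combination
  of new votes of the neighbors. Compute the probabilities by
  Eq.~\eqref{eq:recursion}, and drop the rows of probability zero.
\item \emph{Vote.} Group the rows that differ only in $s$. Within a
  group the probabilities are proportional to $i$'s posterior, so her
  vote is the state with the largest one, ties being broken by the
  rule. Append this vote to every row of the group.
\end{enumerate}
The first table $T_i^0$ lists the nonzero products
$\P{s}\CondP{x_i}{s}$, with votes filled in by step 3. We can now
prove the theorem of Kanoria and Tamuz.

\begin{theorem}
  \label{thm:main}
  On any tree with degrees at most $d$, and for any $t\ge1$, effort
  $2^{O(td)}$ suffices for an agent to compute exactly all her votes
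  up to time $t$.
\end{theorem}

\begin{proof}
  Agent $i$ computes $T_i^t$ recursively and reads $\sigma_i^t$ from a
  row that matches her information. The recursion has depth $t$ and
  branching at most $d+1$, so it makes at most
  $(d+1)^{t+1}=2^{O(td)}$ calls. Every table has at most
  $|\cX||\cS|^{td+1}=2^{O(td)}$ rows of length $O(td)$, and steps 1--3
  take time polynomial in these bounds.
\end{proof}

\subsection{Forecasting Algorithm: Extensions}

The proof of the main theorem is complete. We add some variations that
need little further work.

\subsubsection{Bit operations}
\label{sec:bits}

Suppose that the prior and the signal probabilities are rational, with
a fixed common denominator $D$. For $r\le t$, induction shows that
$\cF_j^r$ is a function of the signals within distance $r$ of $j$.
There are at most $(d+1)^r\le 2^{td}$ of these. Hence every
probability in a table, and every sum in step 1, is an integer
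multiple of $D^{-1-2^{td}}$ lying in $[0,1]$. Step 2 combines at most
$2d+1$ such numbers at a time. All numbers therefore have $2^{O(td)}$
bits when kept in lowest terms, and the algorithm needs $2^{O(td)}$
bit operations and uses of the tie breaking rule. The implied constant
now depends on $D$ too.

\subsubsection{Other rules and directed edges}

Lemma~\ref{lem:sides} and Theorem~\ref{thm:recursion} use only that a
vote is a fixed function of the voter's information. Step 3 may thus
apply any commonly known rule based on her information and posterior,
with each use charged as one operation. For example, she may maximize
her own utility function over an action set of bounded size, or follow
a rule of thumb.

If ties are broken by independent private coins, include each side's
coins in $U$ and $W$, and index the rows by $(s,\cF_i^t,\sigma_i^t)$.
Eq.~\eqref{eq:recursion} holds with $\sigma_i^t$ adjoined to both
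unconditional probabilities, by the same proof. Step 3 then splits each
row according to the probabilities of the possible votes. The bound on
the number of rows grows by a factor of $|\cS|^{t+1}$, so the effort is
still $2^{O(td)}$.

If some edges of the tree carry votes in one direction only, let
$\partial i$ be the set of agents whom $i$ observes, and let
$H_{ij}^t$ list the votes carried by the edge before time $t$. Both
ends still know $H_{ij}^t$, and the proofs go through.

\subsubsection{Graphs with loops}

Theorem~\ref{thm:main} holds for agent $i$ in any graph $G$ with
degrees at most $d$, provided that the subgraph $G'$ induced by the
agents within distance $t$ of $i$ is a tree. To see this, run the model
on $G$ and on $G'$ with the same state and signals. We claim that for
$j$ within distance $t-r$ of $i$, the information $\cF_j^r$ is the same
random variable in both runs, and hence so are her posterior and her
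vote at time $r$. This is clear for $r=0$. For $r\ge1$, agent $j$ has
the same neighbors in both graphs, and by induction their votes before
time $r$ agree. So $i$ may run the algorithm on $G'$.

\section{Rapid learning on trees}

The consequence drawn in~\cite[Corollary 5.1]{KT} follows as it does
there.

\begin{corollary}
  Fix a tree of bounded degree and an agent $i$. Suppose that
  $\P{\sigma_i(t)\ne s}\le\exp(-cb^t)$ for some $c>0$, $b>1$ and all
  large $t$. Then $i$ reaches error probability at most $\eps$ with
  effort polylogarithmic in $1/\eps$.
\end{corollary}

\begin{proof}
  For small $\eps$, apply Theorem~\ref{thm:main} with
  $t=\lceil\log_b(c^{-1}\log(1/\eps))\rceil$.
\end{proof}

For regular trees of degree at least five and sufficiently accurate
binary signals, Kanoria and Tamuz deduce this rate of convergence from
their conjecture that Bayesian voting errs no more often than majority
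dynamics. We do not address that conjecture, and
Theorem~\ref{thm:main} does not depend on it.

\end{document}
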